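# On the Minimax Regret over Quadratically Convex Sets, and the Limits of the Hardest Rectangle

Claude

*Autonomous unpublished manuscript*

**Summary.** Consider $n$ independent normal observations with known common variance whose mean vector lies in a compact, solid and orthosymmetric set. We judge an estimator by its regret, the excess of its quadratic risk over that of the ideal diagonal linear shrinker. For the risk itself, a quadratically convex set is no harder for linear estimators than its hardest rectangle, and linear estimators are minimax within the factor 1.25. We show that both statements fail for the regret, and we find the exact asymptotic size of the failure.

As $n\to\infty$, the largest ratio, over quadratically convex sets, of the linear minimax regret to that of the hardest rectangle is asymptotic to $(\log n)/(2\log 2-1)$. Compared with the best of all estimators, linear shrinkage loses in the worst case a factor asymptotic to $(\log n)/A$, and soft thresholding with the best nonrandom thresholds a factor asymptotic to $(\log\log n)/A$. Here $A$ is an integral of the minimax regret for a bounded normal mean. Allowing all coordinatewise rules does not improve the second factor. The factors are bounded for axis-parallel ellipsoids, and for $p$-convex sets with fixed $p>2$. Without convexity, we determine the minimax regret up to absolute constants in terms of the hardest rectangle and the minimax risk of a sparse subproblem.

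*AMS subject classifications:* Primary 62C20; secondary 62G08.

*Key words:* Bounded normal mean, minimax regret, hardest rectangular subproblem, quadratic convexity, linear shrinkage, soft thresholding.

## 1 Introduction

Let the data be

$$y=\theta+z,\qquad z\sim N(0,\sigma^2I_n),\qquad \theta\in\Theta\subset\mathbb R^n, \tag{1}$$

with known $\sigma$. Except in Section 3 we take $\sigma=1$. If $\theta_i$ were known, the best multiple of $y_i$ would have risk $\ell(\theta_i^2)$, where $\ell(t)=t/(1+t)$. The regret of an estimator is its excess over this ideal,

$$\operatorname{reg}(\hat\theta,\theta)=E\|\hat\theta-\theta\|^2-\sum_{i=1}^n\ell(\theta_i^2). \tag{2}$$

Droge (1998) studied (2) for thresholding rules without constraints on $\theta$. Droge (2002) found the minimax regret linear and soft threshold rules for a bounded scalar mean, and hence for hyperrectangles. Related comparisons of unconstrained shrinkers are due to Magnus (2002) and Hansen (2015). Eldar et al. (2004) derived linear minimax regret estimators over ellipsoids, with an ideal estimator that need not be diagonal, and Eldar & Merhav (2004) treated random parameters with uncertain covariance.

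For the ordinary risk, the solution on hyperrectangles carries over to many other sets. Donoho et al. (1990) proved that the minimax linear risk over a quadratically convex set equals that of its hardest rectangular subproblem. It is therefore at most 1.25 times the minimax risk. Juditsky & Nemirovski (2018) extended the near-optimality of linear rules to indirect observations. These results do not control the regret, because a constant factor in the risk may be very large relative to the difference (2).

We therefore ask whether Droge's solution for hyperrectangles has the same consequences. Does the hardest rectangle determine the minimax regret over a quadratically convex set, and are linear or soft threshold rules nearly optimal there? We know of no earlier treatment of this question.

Section 2 answers it. In the worst case linear rules lose a factor of order $\log n$, and soft threshold rules a factor of order $\log\log n$. We obtain the exact asymptotic constants, give conditions under which the factors are bounded, and identify what must be added to the hardest rectangle in general. Section 3 translates the results to orthogonal series regression. The Appendix contains the proofs.

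## 2 Minimax regret over coefficient bodies

### 2.1 Parameter sets and estimators

By a *body* we mean a compact set $\Theta\subset\mathbb R^n$ that contains a nonzero vector and is solid and orthosymmetric. That is, $\theta\in\Theta$ and $|\theta_i'|\le|\theta_i|$ for all $i$ imply $\theta'\in\Theta$. We write

$$K=\{(\theta_1^2,\dots,\theta_n^2):\theta\in\Theta\}.$$

A body is *$p$-convex* if $\{(|\theta_1|^p,\dots,|\theta_n|^p):\theta\in\Theta\}$ is convex, and *quadratically convex* if this holds for $p=2$. Let $\mathcal Q_n$ be the family of quadratically convex bodies in $\mathbb R^n$.

The infimum of $\sup_{\theta\in\Theta}\operatorname{reg}(\hat\theta,\theta)$ is denoted by

- $V_{\rm L}$, over the linear shrinkers $\hat\theta_i=\lambda_iy_i$ with $\lambda_i\in[0,1]$;
- $V_{\rm S}$, over the soft threshold rules $\hat\theta_i=\operatorname{sgn}(y_i)(|y_i|-\lambda_i)_+$ with $\lambda_i\in[0,\infty]$;
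- $V_{\rm C}$, over all coordinatewise rules $\hat\theta_i=\delta_i(y_i)$;
- $V$, over all estimators.

The $\lambda_i$ and $\delta_i$ are nonrandom but may depend on $\Theta$. Clearly $V\le V_{\rm C}\le\min(V_{\rm L},V_{\rm S})$.

Nondiagonal matrices would not lower $V_{\rm L}$. Averaging a matrix over conjugations by sign changes leaves its diagonal and, by convexity, does not increase the maximal regret. *Projections*, which keep some of the $y_i$ and replace the others by zero, are both linear and soft threshold rules.

### 2.2 Rectangular subproblems

Let $r(t)$ and $r_{\rm L}(t)$ be the values of $V$ and $V_{\rm L}$ for the interval $[-\sqrt t,\sqrt t]$, with $r(0)=r_{\rm L}(0)=0$. By Theorem 1 of Droge (2002),

$$r_{\rm L}(t)=\bigl(1-(1+t)^{-1/2}\bigr)^2. \tag{3}$$

Our constants are

$$A=\int_0^\infty\frac{r(t)}{t^2}\,dt,\qquad A_{\rm L}=\int_0^\infty\frac{r_{\rm L}(t)}{t^2}\,dt. \tag{4}$$

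**Lemma 1.**

*(i) The functions $r$ and $r_{\rm L}$ are nondecreasing, and*

$$\tfrac1{24}\min(t,1)^2\le r(t)\le r_{\rm L}(t)\le\min(t,1)^2. \tag{5}$$

*(ii) For the rectangle $\{\theta:\theta_i^2\le t_i,\ i=1,\dots,n\}$ we have $V=\sum_i r(t_i)$ and $V_{\rm L}=\sum_i r_{\rm L}(t_i)$.*

*(iii) $1/12\le A\le A_{\rm L}=2\log2-1$.*

The regrets of the hardest rectangles inside $\Theta$ are thus

$$H=\sup_{t\in K}\sum_ir(t_i),\qquad H_{\rm L}=\sup_{t\in K}\sum_ir_{\rm L}(t_i).$$

They satisfy

$$0<H\le H_{\rm L}\le n,\qquad H\le V,\qquad H_{\rm L}\le V_{\rm L}. \tag{6}$$

### 2.3 Linear and soft threshold estimation over quadratically convex bodies

The literal analogue of the theorem of Donoho et al. (1990) would be $V_{\rm L}=H_{\rm L}$. The following bounds hold in its place.

**Theorem 1.** *For every $\epsilon>0$ there is a constant $C_\epsilon$ such that, for all $n$ and all $\Theta\in\mathcal Q_n$,*

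$$V_{\rm L}\le H\Bigl\{\frac{1+\epsilon}{A}\log(1+H)+C_\epsilon\Bigr\}, \tag{7}$$

$$V_{\rm S}\le H\Bigl\{\frac{1+\epsilon}{A}\log(1+\log n)+C_\epsilon\Bigr\}. \tag{8}$$

*Inequality (7) also holds with $(H_{\rm L},A_{\rm L})$ in place of $(H,A)$. Each version of (7) is achieved by a projection, and (8) by thresholds taken from $\{0,\sqrt{2\log n},\infty\}$.*

Note that (7) does not involve the dimension. Our main result shows that neither the logarithms nor their coefficients can be improved.

**Theorem 2.** *As $n\to\infty$, with all suprema taken over $\Theta\in\mathcal Q_n$:*

*(i)* $\displaystyle\sup\frac{V_{\rm L}}{H_{\rm L}}\sim\frac{\log n}{2\log2-1}$ *and* $\displaystyle\sup\frac{V_{\rm L}}{V}\sim\frac{\log n}{A}$;

*(ii)* $\displaystyle\sup\frac{V_{\rm S}}{V}\sim\sup\frac{V_{\rm C}}{V}\sim\frac{\log\log n}{A}$;

*(iii)* $\displaystyle\sup\frac{V}{H}\sim\frac{\log\log n}{A}$.

By (i) and (ii), there are quadratically convex bodies on which soft thresholding beats every linear rule by a factor of at least $(1-o(1))\log n/\log\log n$. For the ordinary risk no estimator can gain more than the factor 1.25 on the same bodies.

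Part (ii) also shows that, in this worst-case sense, soft thresholding is asymptotically optimal among all coordinatewise rules. By (iii), the hardest rectangle can underestimate the regret by an unbounded factor even when every estimator is allowed.

### 2.4 Other bodies

The logarithms disappear for a single quadratic constraint, and also under slightly stronger convexity.

**Theorem 3.**

*(i) If $\Theta=\{\theta:\sum_i\theta_i^2/a_i\le1\}$ with $a_i>0$, then $V_{\rm L}\le72H$.*

*(ii) If $\Theta$ is a $p$-convex body with $2<p<\infty$, then*

$$V_{\rm L}\le48\,\frac{p+2}{p-2}\,H.$$

*For $2<p\le3$, the supremum of $V/H$ over $p$-convex bodies of all dimensions is at least $1/(2(p-2))$.*

In general, the part of the regret missed by rectangles is an ordinary minimax risk.

**Theorem 4.** *Let $\Theta$ be any body and let $k=\lfloor24H\rfloor$. Let $R_k$ be the minimax quadratic risk over the set $\Theta_k$ of vectors in $\Theta$ with at most $k$ nonzero coordinates. Then, with an absolute constant $C$,*

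$$\tfrac1{26}(H+R_k)\le V\le C(H+R_k).$$

### 2.5 Discussion

The following heuristic explains the constant $A$. A coefficient that is usually zero, but occasionally has a large square $t$, costs a linear rule about $t$ when it occurs. A rectangle charges at most one for it. Quadratic convexity allows such coefficients to be spread over $m$ positions, for which a rectangle charges $m\,r(t/m)$.

For the ordinary risk the corresponding charge tends to $t$ as $m\to\infty$, so one large $m$ serves all sizes at once. The regret $r$ is quadratic at zero, and the charge is of order $t$ only when $m$ is of order $t$. Different sizes therefore require different rectangles. On a logarithmic scale of $m$, the total charge is

$$\int_0^\infty m\,r(t/m)\,\frac{dm}{m}=At.$$

The sizes that matter extend up to about $n$ for linear rules, but only up to about $\log n$ for threshold rules.

The extremal bodies in Theorem 2 are constructed for the purpose and are not the usual smoothness classes. The one for part (i) is random, while the other two are explicit. We have no closed form for $A$, since $r$ is not known explicitly. The numerical constants in Theorems 3 and 4 have not been optimized.

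## 3 Application to nonparametric regression

Suppose that $Y_i=f(x_i)+\varepsilon_i$ for $i=1,\dots,n$, with fixed design points and independent $N(0,\sigma^2)$ errors of known variance. Let $\psi_1,\dots,\psi_n$ be orthonormal for the counting measure on the design, and put

$$\theta_j=\sum_if(x_i)\psi_j(x_i),\qquad y_j=\sum_iY_i\psi_j(x_i).$$

Then (1) holds. The normalized regret of Droge (2002, Section 3) is

$$\operatorname{Reg}(\hat f,f)=\frac1{n\sigma^2}\sum_iE\{\hat f(x_i)-f(x_i)\}^2-\frac1n\sum_j\ell(\theta_j^2/\sigma^2).$$

By Parseval's identity this is $1/n$ times the regret (2) for the data $y/\sigma$.

Droge bounds each coefficient separately. Suppose instead that the prior information consists of finitely many constraints

$$\sum_ja_{kj}\theta_j^2\le c_k\qquad(k=1,\dots,m), \tag{9}$$

with $a_{kj},c_k\ge0$, defining a bounded set other than $\{0\}$. This covers simultaneous bounds on single coefficients, on the energy in frequency bands, and on discrete Sobolev norms.

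Such a set is a quadratically convex body. Conversely, the sets $K$ constructed for Theorem 2 are downward closed polytopes in $[0,\infty)^n$, so those bodies have the form (9). Theorems 1–3 therefore give the following.

**Corollary 1.** *Compare the maximal value of $\operatorname{Reg}$ under (9) with its infimum over all curve estimators. As $n\to\infty$:*

*(i) Uniformly in $\sigma$ and the constraints, some soft threshold series estimator with thresholds in $\{0,\sigma\sqrt{2\log n},\infty\}$ is within the factor $(1+o(1))(\log\log n)/A$.*

*(ii) For suitable constraints, every coordinatewise series estimator loses at least the factor $(1-o(1))(\log\log n)/A$. For other suitable constraints, every linear estimator loses at least $(1-o(1))(\log n)/A$.*

*(iii) If $m=1$, some linear estimator is within the factor 72, for every $n$.*

In Droge's examples the universal threshold performs badly when applied to all coefficients. The proof of (8) shows that, for $H\ge1/24$, it satisfies that bound once $O(H)$ suitably chosen coefficients are exempted from shrinkage.

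## Appendix

Throughout, $g$ stands for $r$ or $r_{\rm L}$, and $A_g$ for the corresponding integral in (4). Let $\nu$ be the Lebesgue–Stieltjes measure of $g$ on $(0,\infty)$. Then

$$\nu((0,x))\le g(x)\le\nu((0,x]),\qquad\int s^{-1}\,d\nu(s)=A_g, \tag{A1}$$

where the identity follows from Fubini's theorem.

**Proof of Lemma 1.** *(i)* Monotonicity and $r\le r_{\rm L}$ hold by definition, and the last inequality in (5) follows from (3).

For the first inequality it suffices to take $t\le1$. Put prior mass $5/6$ at zero and $1/12$ at each of $\pm\sqrt t$. The marginal density is at least $5\phi/6$, where $\phi$ is the standard normal density. Hence the second moment of the posterior mean is at most

$$\frac{te^{-t}}{30}\int\sinh^2(\sqrt t\,y)\phi(y)\,dy=\frac{t\sinh t}{30}.$$

The Bayes regret is therefore at least

$$\frac{t-\ell(t)}6-\frac{t\sinh t}{30}\ge t^2\Bigl(\frac1{12}-\frac{\sinh1}{30}\Bigr)\ge\frac{t^2}{24}.$$

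*(ii)* For coordinatewise rules the optimization separates. This gives the formula for $V_{\rm L}$ and the upper bound for $V$.

In the scalar problem the actions may be restricted to the compact parameter interval, and the regret loss is continuous and convex in the action. By the minimax theorem (Wald, 1950), $r(t_i)$ is the supremum of the Bayes regrets. Bayes regrets add under product priors, which gives the lower bound.

*(iii)* The inequalities follow from (5). Substituting $s=\sqrt{1+t}$ yields

$$A_{\rm L}=\int_1^\infty\frac{2\,ds}{s(s+1)^2}=2\log2-1.\qquad\square$$

The next lemma is the main step towards Theorem 1. It combines a first-order condition, in the spirit of Donoho et al. (1990), with averages of independent copies as in Maurey's empirical method (Pisier, 1981). We use all sample sizes $m$ at once, with weights $1/m$.

For $0<\eta\le1\le b$ put

$$a(\eta,b)=\int_{[\eta,b]}\frac{1-s/b}{s+\eta}\,d\nu(s).$$

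By monotone convergence, $a(\eta,b)\to A_g$ as $\eta\downarrow0$ and $b\uparrow\infty$.

**Lemma A1.** *Let $\Theta\in\mathcal Q_n$, $G=\sup_{t\in K}\sum_ig(t_i)$ and $T\ge1$, and suppose $a(\eta,b)>0$. Put $M=\lceil T/\eta\rceil$ and $h(t)=(t\wedge T)\,1\{t\wedge T\ge b\}$. Then there is an index set $I$ with $|I|\le24G/\eta^2$ such that*

$$\sum_{i\notin I}h(t_i)\le\eta|I|+\frac{G(1+\log M)}{a(\eta,b)}\qquad\text{for all }t\in K.$$

*Proof.* Let $K'$ be the set of $x\in K$ all of whose nonzero coordinates lie in $[b,T]$. It is compact, and it contains $(h(t_i))_i$ for each $t\in K$. Its convex hull is a compact subset of $K$.

Define $\chi(x)=x$ for $x\le\eta$ and $\chi(x)=\eta+\eta\log(x/\eta)$ for $x>\eta$. Let $v$ maximize $\sum_i\chi(v_i)$ over this convex hull, and put $I=\{i:v_i>\eta\}$. Since $v\in K$, (5) gives $|I|\le24G/\eta^2$. For $x\in K'$, the first-order condition $\sum_i\chi'(v_i)(x_i-v_i)\le0$ implies

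$$\sum_{i\notin I}x_i\le\eta|I|+\sum_{i\notin I}v_i. \tag{A2}$$

It remains to bound the last sum. Write $v=E\xi$ for a random vector $\xi$ with finitely many values in $K'$, and let $p_i(x)=P(\xi_i>x)$. The mean $\bar\xi$ of $m$ independent copies of $\xi$ lies in $K$. For $i\notin I$, Markov's inequality gives $mp_i(ms)\le\eta/s$. Hence

$$P(\bar\xi_i>s)\ge1-\{1-p_i(ms)\}^m\ge\frac{mp_i(ms)}{1+mp_i(ms)}\ge\frac{s}{s+\eta}\,mp_i(ms).$$

Since $G\ge\sum_iEg(\bar\xi_i)$, it follows from (A1) that

$$\frac Gm\ge\sum_{i\notin I}\int_{[\eta,b]}\frac{s}{s+\eta}\,p_i(ms)\,d\nu(s). \tag{A3}$$

Let $s\in[\eta,b]$. If $\xi_i>0$, then $b\le\xi_i\le Ms$. The number of $m\in\{1,\dots,M\}$ with $ms<\xi_i$ is then at least $\xi_i/s-1\ge\xi_i(1/s-1/b)$. Taking expectations,

$$\sum_{m=1}^Mp_i(ms)\ge v_i\,\frac{1-s/b}{s}.$$

Summing (A3) over $m\le M$ gives $G(1+\log M)\ge a(\eta,b)\sum_{i\notin I}v_i$. Together with (A2), this proves the lemma. $\square$

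**Proof of Theorem 1.** Fix $\eta$ and $b$, depending only on $\epsilon$, such that $a(\eta,b)\ge A_g/(1+\epsilon)$ for both choices of $g$. Since $u-\ell(u)\le\min(u,u^2)$, we have

$$t\wedge T-\ell(t)\le h(t)+b\min(t,1)^2\le h(t)+24b\,g(t).$$

Thus, for every $T\ge1$, the set $I$ of Lemma A1 satisfies

$$|I|+\sum_{i\notin I}\{t_i\wedge T-\ell(t_i)\}_+\le G\Bigl\{\frac{1+\epsilon}{A_g}\log T+C'_\epsilon\Bigr\}\qquad(t\in K), \tag{A4}$$

where $C_\epsilon'$ depends only on $\epsilon$.

*(a) Linear rules.* Take $T=\lfloor24G\rfloor+1$ and $I_0=\{i:\max_{t\in K}t_i\ge T\}$. For $i\in I_0$, the set $K$ contains $T$ times the $i$th unit vector. If $|I_0|\ge T$, averaging $T$ of these vectors would give a point of $K$ with $T$ coordinates equal to one. By (5) this would imply $G\ge T/24$, which is false. So $|I_0|\le24G$.

Project onto the coordinates in $I\cup I_0$. A retained coordinate contributes at most one to the regret. Any other coordinate has $t_i=\theta_i^2<T$ and contributes $t_i-\ell(t_i)$. Now (A4) and $T\le24(1+G)$ give both versions of (7).

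*(b) Soft thresholding.* Take $g=r$. If $H<1/24$, the projection from (a) already satisfies (8), after enlarging $C_\epsilon$. Assume therefore $H\ge1/24$.

The scalar risk $\rho_S(\lambda,\tau)$ of soft thresholding at $\lambda$ obeys

$$\rho_S(\lambda,\tau)\le e^{-\lambda^2/2}+\min(\tau^2,1+\lambda^2);$$

compare Donoho & Johnstone (1994). Indeed, for $\tau\ge0$ its derivative in $\tau$ is $2\tau P_\tau(|y|\le\lambda)\in[0,2\tau]$, its limit at infinity is $1+\lambda^2$, and

$$\rho_S(\lambda,0)=2\int_0^\infty x^2\phi(x+\lambda)\,dx\le e^{-\lambda^2/2}.$$

Take $T=1+2\log n$. Use the threshold $0$ on $I$ and $\sqrt{2\log n}$ elsewhere. The regret exceeds the left side of (A4) by at most $1\le24H$, and (8) follows. $\square$

Two more lemmas are needed for Theorem 2. The first bounds the cost of not knowing which rectangle to use. Its proof relies on Gaussian sample splitting (Nemirovski, 2000) and on exponential weighting (Leung & Barron, 2006; Dalalyan & Tsybakov, 2008).

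**Lemma A2.** *Let $\Theta$ be a body, and let $\mathcal U\subset[0,\infty)^n$ be finite with $\sum_ir(u_i)\le\Gamma$ for all $u\in\mathcal U$. Suppose that for each $t\in K$ some $u\in\mathcal U$ satisfies*

$$t_i\le u_i\ \text{ whenever }u_i>0,\qquad\sum_{i:u_i=0}t_i^2\le\beta.$$

*Then, for $0<\delta\le1$,*

$$V\le(1+25\delta)\Gamma+\beta+8\delta^{-1}\log|\mathcal U|.$$

*Proof.* Let $z'\sim N(0,I_n)$ be independent of $y$. The vectors $y'=y+\sqrt\delta z'$ and $y''=y-z'/\sqrt\delta$ are independent. Both have mean $\theta$, and their coordinates have variances $1+\delta$ and $s^2=1+1/\delta\le2/\delta$ respectively.

For each $u$, build an estimator $f_u$ from $y'$ as follows. If $u_i=0$, estimate $\theta_i$ by zero, with regret at most $t_i^2$. Otherwise use a scalar rule that is minimax regret for the variance $1+\delta$ and the constraint $\theta_i^2\le u_i$. An arbitrarily small error in attaining the infimum is harmless and is omitted. By scaling, its risk at $t_i=\theta_i^2\le u_i$ is at most

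$$(1+\delta)\Bigl\{\ell\Bigl(\frac{t_i}{1+\delta}\Bigr)+r(u_i)\Bigr\}=\ell(t_i)+\frac{\delta t_i^2}{(1+t_i)(1+\delta+t_i)}+(1+\delta)r(u_i).$$

By (5), the middle term is at most $24\delta\,r(u_i)$. So for each $\theta\in\Theta$ there is a $u_0\in\mathcal U$ such that $f_{u_0}$ has regret at most $(1+25\delta)\Gamma+\beta$.

Put $\hat\theta=\sum_uw_uf_u$, with probability weights $w_u\propto\exp\{-\|y''-f_u\|^2/(4s^2)\}$. Given $y'$, the divergence of $\hat\theta$ in $y''$ is $\sum_uw_u\|f_u-\hat\theta\|^2/(2s^2)$. Stein's unbiased risk estimate therefore equals

$$\sum_uw_u\|y''-f_u\|^2-ns^2=\|y''-f_{u_0}\|^2-ns^2+4s^2\sum_uw_u\log\frac{w_{u_0}}{w_u}.$$

The last sum is at most $\log|\mathcal U|$. Hence the risk of $\hat\theta$ exceeds that of $f_{u_0}$ by at most $4s^2\log|\mathcal U|$. Averaging $\hat\theta$ over $z'$ removes the randomization without increasing the risk. $\square$

The second lemma is a standard second moment bound.

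**Lemma A3.** *Let $\theta$ be uniformly distributed on $B$ points of a ball of radius $\varrho$. No test identifies $\theta$ from $y$ with probability greater than $(e^{\varrho^2}/B)^{1/2}$. If the points are orthogonal and of norm $\varrho$, the Bayes risk is at least $\varrho^2\{1-(e^{\varrho^2}/B)^{1/2}\}$.*

*Proof.* Let $D_1,\dots,D_B$ be the decision regions. Let $P_k$ and $P_0$ be the laws of $y$ at the $k$th point and at the centre of the ball. The Cauchy–Schwarz inequality gives $P_k(D_k)\le\{e^{\varrho^2}P_0(D_k)\}^{1/2}$ and $\sum_kP_0(D_k)^{1/2}\le B^{1/2}$. This proves the first claim.

For orthogonal points with posterior probabilities $\pi_k$, the posterior risk is $\varrho^2(1-\sum_k\pi_k^2)\ge\varrho^2(1-\max_k\pi_k)$. Finally, $E\max_k\pi_k$ is the success probability of the best test. $\square$

**Proof of Theorem 2.** All upper bounds follow from Theorem 1, (6) and $V\le V_{\rm C}\le V_{\rm S}$. We construct bodies that attain them. Write $L=\log n$ and let $n$ be large.

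*(a) A random body for part (i).* Put

$$\alpha=L^{-3},\qquad N=n\alpha,\qquad B=\lfloor nL^{-5}\rfloor,\qquad\delta=L^{-1/3}.$$

Let $X_{ki}$, for $k\le B$ and $i\le n$, be independent copies of a nonnegative variable $X$ with

$$P(X>x)=\frac{\alpha}{\max(1,x)}\quad(0\le x<B),\qquad P(X>B)=0.$$

Then $P(X\ge x)\le\alpha/x$ for all $x>0$, and

$$\mu:=EX=\alpha(1+\log B)\sim\alpha L,\qquad\mu^2=O(\alpha/L),\qquad EX^2\le2\alpha B.$$

For $w\in[0,\infty)^B$ let $u_i(w)=\sum_kw_kX_{ki}$. Define $\Theta$ by

$$K=\Bigl\{t\ge0:\ t\le u(w)\text{ for some }w\ge0\text{ with }\sum_kw_k\le1\Bigr\}.$$

This is a quadratically convex body unless all $X_{ki}$ vanish.

*(b) Its linear regret is large.* Let $\bar X_i=B^{-1}\sum_kX_{ki}$. Average the regret of a linear rule over the $B$ points $(\sqrt{X_{ki}})_{i\le n}$. Since $\lambda^2+(1-\lambda)^2x\ge\ell(x)$, we get

$$V_{\rm L}\ge\sum_iJ_i,\qquad J_i=\ell(\bar X_i)-\frac1B\sum_k\ell(X_{ki}).$$

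The $J_i$ are independent, and they lie in $[0,1]$ by the concavity of $\ell$. Using $\ell(x)\ge x-x^2$ and $E\ell(X)\le P(X>0)=\alpha$, we find

$$EJ_i\ge\mu-(\mu^2+2\alpha)-\alpha\sim\alpha L.$$

The variance of $\sum_iJ_i$ is at most its mean. By Chebyshev's inequality, with probability tending to one,

$$V_{\rm L}\ge(1-o(1))NL. \tag{A5}$$

*(c) Its rectangles have small regret.* Let $\mathcal W$ be the set of $w\in\{0,1/n,\dots,1\}^B$ with $\sum_kw_k\le\omega:=1+B/n$. Rounding weights upwards shows that each $t\in K$ satisfies $t\le u(w)$ for some $w\in\mathcal W$. Moreover,

$$\log|\mathcal W|\le B\log(n+1)=O(N/L).$$

Fix $w\in\mathcal W$ and $i$. Put $Z=u_i(w)$, $U=\max_kw_kX_{ki}$ and $W=Z-U$. A union bound gives $P(U\ge x)\le\omega\alpha/x$. Also $\sum_k(w_kX_{ki})^2\le UZ$, so that

$$W^2\le Z^2-UZ\le\sum_{k\ne k'}w_kw_{k'}X_{ki}X_{k'i},\qquad EW^2\le\omega^2\mu^2.$$

Now $Z\le\max\{(1+\delta)U,\,2W/\delta\}$. By monotonicity, (A1) and $g(x)\le x^2$,

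$$Eg(Z)\le Eg((1+\delta)U)+\frac{4EW^2}{\delta^2}\le(1+\delta)\omega\alpha A_g+\frac{4\omega^2\mu^2}{\delta^2}=(1+O(\delta))\,\alpha A_g,$$

uniformly in $w$.

For fixed $w$, the variables $g(u_i(w))$, $i\le n$, are independent and lie in $[0,1]$. If $m_0$ bounds the mean of their sum, Chernoff's inequality shows that the sum exceeds $(1+\delta)m_0$ with probability at most $\exp(-\delta^2m_0/3)$. We take $m_0=(1+O(\delta))NA_g$ from the last display. The exponent is then of order $NL^{-2/3}$, which dominates $\log|\mathcal W|$. So with probability tending to one, for both choices of $g$,

$$\max_{w\in\mathcal W}\sum_ig(u_i(w))\le(1+o(1))NA_g. \tag{A6}$$

Choose a realization satisfying (A5) and (A6). Then $H_{\rm L}\le(1+o(1))NA_{\rm L}$. Lemma A2, with $\mathcal U=u(\mathcal W)$ and $\beta=0$, gives $V\le(1+o(1))NA$. Comparison with (A5) proves (i).

*(d) Block bodies.* For an integer $N\le n$ and $1\le T\le N$, now put

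$$B=\lfloor n/N\rfloor,\qquad a_j=\min(T,N/j)\quad(j=1,\dots,N).$$

Index $BN$ of the coordinates by pairs $(k,j)$, set the others to zero, and let

$$K=\Bigl\{t\ge0:\ t_{kj}\le w_ka_j\text{ for all }k,j,\text{ for some }w\ge0\text{ with }\sum_kw_k\le1\Bigr\}.$$

This defines a member of $\mathcal Q_n$. For any $w\ge0$,

$$\sum_{k,j}r(w_ka_j)\le\sum_k\int_0^\infty r(w_kN/x)\,dx=NA\sum_kw_k, \tag{A7}$$

and so $H\le NA$. Comparison with integrals also gives

$$N\log T\le\sum_ja_j\le N(1+\log N),\qquad\sum_ja_j^2\le2NT. \tag{A8}$$

Let $\theta^{(k)}\in\Theta$ have coordinates $\sqrt{a_j}$ in block $k$ and zero elsewhere. These $B$ vectors are orthogonal and of equal norm. The ideal risk of each is at most $N$.

*(e) Part (iii).* Take $T=N=\lfloor L/(\log L)^2\rfloor$. Then $\|\theta^{(k)}\|^2=o(L)$, whereas $\log B\sim L$. Lemma A3 and (A8) give

$$V\ge(1-o(1))N\log N-N=(1-o(1))N\log L.$$

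Since $H\le NA$, this proves (iii).

*(f) Part (ii).* Take $T=L/2$ and $N=\lfloor L^5\rfloor$, so that $e^T/B\to0$. Use the uniform prior on the $\theta^{(k)}$.

For each $j$, a coordinatewise rule estimates $(\theta_{kj})_{k\le B}$ from $(y_{kj})_{k\le B}$ alone. Lemma A3 applies to this subvector with $\varrho^2=a_j\le T$. Summing over $j$,

$$V_{\rm S}\ge V_{\rm C}\ge(1-o(1))\sum_ja_j-N\ge(1-o(1))N\log L. \tag{A9}$$

To bound $V$, let $m=\lceil L^2\rceil$. Given $w\ge0$ with $\sum_kw_k\le1$, replace the weights below $1/m$ by zero. Round the remaining weights, of which there are at most $m$, upwards to multiples of $1/m^2$. The result $w'$ satisfies $\sum_kw_k'\le1+1/m$.

Let $\mathcal U$ consist of all vectors $(w_k'a_j)_{k,j}$ obtained in this way. Then

$$\log|\mathcal U|\le m\log(Bm^2+1)=O(L^3).$$

By (A7) we may take $\Gamma=(1+1/m)NA$ in Lemma A2. By (A8), the discarded blocks satisfy

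$$\sum_{k:\,w_k<1/m}\ \sum_jt_{kj}^2\le\frac{2NT}m=O(N/L).$$

With $\delta=1/L$, Lemma A2 yields $V\le(1+o(1))NA$. Together with (A9), this proves (ii). $\square$

**Proof of Theorem 3.** *(i)* Assume $a_1\ge\dots\ge a_n$ and put $a_{n+1}=0$. If $a_1<1$, the zero estimator has regret at most $\sum_it_i^2\le24H$.

Otherwise let $k$ be the largest index with $a_k\ge k$. The vector with $k$ leading ones and zeros elsewhere lies in $K$, so $k\le24H$. Projection onto the first $k$ coordinates has regret at most

$$k+a_{k+1}\le2k+1\le72H.$$

*(ii)* The regret of a linear rule is continuous on $[0,1]^n\times K$ and convex in $\lambda$. By the minimax theorem for convex-concave functions (Sion, 1958),

$$V_{\rm L}=\sup\sum_i\{\ell(E\xi_i)-E\ell(\xi_i)\},$$

where the supremum runs over random vectors $\xi$ in $K$.

Fix $\xi$, and put $q=p/2$ and $I=\{i:E\xi_i^q\ge1\}$. By $p$-convexity, the vector $((E\xi_i^q)^{1/q})_i$ lies in $K$. Hence $|I|\le24H$. Each term with $i\in I$ is at most one, and each other term is at most

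$$E\{\xi_i-\ell(\xi_i)\}\le E\min(\xi_i,1)^2+\int_1^\infty P(\xi_i>x)\,dx.$$

The first terms on the right sum to at most $24H$.

For $x\ge1$ let $m=\lfloor x^q\rfloor\ge x^q/2$. If $i\notin I$, then $mP(\xi_i>x)\le1$. The coordinatewise power mean of order $q$ of $m$ independent copies of $\xi$ lies in $K$. Its $i$th coordinate is at least one with probability at least $mP(\xi_i>x)/2$. No point of $K$ has more than $24H$ such coordinates, so

$$\sum_{i\notin I}P(\xi_i>x)\le\frac{48H}m\le96Hx^{-q}.$$

Integration gives $V_{\rm L}\le48H+96H/(q-1)$, which is the stated bound.

For the last assertion, use the block body defined by $t_{kj}\le(w_kN/j)^{1/q}$ for $k\le B$ and $j\le N$, with $\sum_kw_k\le1$. It is $p$-convex. As in (A7), for $p\le3$,

$$H\le N\int_0^\infty\min(1,x^{-2/q})\,dx\le4N.$$

Lemma A3 gives $\liminf_{B\to\infty}V\ge\sum_{j\le N}(N/j)^{1/q}-N$. The right side is asymptotic to $2N/(p-2)$ as $N\to\infty$. $\square$

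**Proof of Theorem 4.** On $\Theta_k$ the ideal risk is at most $k\le24V$. Thus $R_k\le V+k\le25V$, and the lower bound follows from $H\le V$.

For the upper bound write $\theta=\theta'+\theta''$, where $\theta'$ retains the coordinates of absolute value at least one. By (5), $\theta'\in\Theta_k$ and

$$\|\theta''\|^2-\sum_i\ell(\theta_i^2)\le\sum_i(\theta_i'')^4\le24H. \tag{A10}$$

If $k=0$, the zero estimator therefore suffices. Let $k\ge1$ and $d^2=8R_k+2k$. We use the local entropy method of Le Cam (1973) and Birgé (1983). For the model (1) and for star-shaped sets, see Neykov (2022) and Prasadan & Neykov (2024). The additional point here is that $\theta''$ may have a large norm but has little effect in sparse directions.

Some estimator has risk at most $d^2/8$ on $\Theta_k$. Given points of $\Theta_k$ at mutual distances at least $d$, choosing the one nearest to this estimator is correct with probability at least $1/2$. By Lemma A3, a ball of radius $2d$ contains at most $4e^{4d^2}\le e^{5d^2}$ such points. Since $c\,\Theta_k\subset\Theta_k$ for $0\le c\le1$, the same bound holds for separation $s$ and radius $2s$ whenever $s\ge d$.

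Let $\mathcal N$ be a maximal $d$-separated subset of $\Theta_k$. By successive covering, a ball of radius $2^jd$, $j\ge1$, contains at most $e^{5jd^2}$ points of $\mathcal N$.

Let $\hat\theta$ be a point of $\mathcal N$ nearest to $y$. Choose $\theta^0\in\mathcal N$ with $\|\theta^0-\theta'\|\le d$, and put $\Delta=\hat\theta-\theta^0$. Every vector $x$ with at most $2k$ nonzero coordinates satisfies

$$|\langle\theta'',x\rangle|\le\sqrt{2k}\,\|x\|\le d\|x\|. \tag{A11}$$

Consequently,

$$\|\Delta\|^2\le2\langle y-\theta^0,\Delta\rangle\le4d\|\Delta\|+2\langle z,\Delta\rangle.$$

If $2^jd<\|\Delta\|\le2^{j+1}d$ with $j\ge3$, then $\langle z,\Delta\rangle/\|\Delta\|\ge2^{j-2}d$. By a union bound, this event has probability at most

$$\exp\{5(j+1)d^2-4^jd^2/32\}.$$

Since $d^2\ge2$, this is at most $\exp(-4^j/32)$ for $j\ge6$. Hence $E\|\Delta\|^2\le C_1d^2$ with an absolute constant $C_1$.

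Finally, (A11) applied to $\hat\theta-\theta'$ gives

$$\|\hat\theta-\theta\|^2\le(\|\hat\theta-\theta'\|+d)^2+\|\theta''\|^2\le(\|\Delta\|+2d)^2+\|\theta''\|^2.$$

Taking expectations and using (A10) and $d^2\le8R_k+48H$ completes the proof. $\square$
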